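\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\m}{\mathfrak m}
\newcommand{\X}{\mathcal X}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Universal Approximation from Unordered Values]{Universal Approximation of Operators from Unordered Values: A Random Field Is Determined by Its Histogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

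\begin{abstract}
A transformer without positional encoding sees only the histogram of the values of its input function. We prove that a Whittle--Mat\'ern random field of smoothness $\nu>2n$ on a compact $n$-dimensional Riemannian manifold, with or without boundary, is almost surely determined up to isometry by this histogram, even if the field is scalar. The histogram also determines the manifold. Consequently, a single transformer that receives unordered samples taken at undisclosed locations, together with the point where the output is wanted, approximates every isometry-invariant operator on such inputs. On a domain without symmetries this means every operator. If the output locations are withheld as well, universality for equivariant operators holds if and only if the input has at least $n+1$ channels. For scalar fields of half-integer smoothness in dimension one, reconstruction holds exactly when $\nu\geq 5/2$.
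\end{abstract}

\maketitle

\section{Introduction}

The aim of operator learning is to approximate mappings between spaces of functions from samples of the input, and its approximation theory goes back to \cite{ChenChen}. A transformer \cite{Vaswani} treats these samples as an unordered collection. One therefore attaches to each sample a positional encoding, which tells the model where the sample was taken.

Universality theorems for operators rely on this information. It is present in the transformer neural operators of \cite{Calvello}, and the recent works \cite{Graph,Yan} use tokens of the form $(t,u(t))$. In \cite{LLS} it is shown that a spatial average suffices for universality when the averaged features depend on $t$, and it is observed that some positional information is needed to break the symmetries of the domain. Without positions, transformers approximate the continuous functions of a token and of the distribution of all the tokens \cite{FdHP}. This does not say how much of a function survives in the distribution of its values.

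Zappala and Bagherian \cite{ZB} raised the problem of approximating operators by transformers \emph{without} positional encoding, and proved a universality theorem for integral operators between H\"older spaces. In their construction the tokens are evaluation points. The input function enters through a partition of unity on the function space, which combines finitely many transformers and has access to the whole function. It remains to understand what one transformer can do when it is given the values of the input and nothing else.

At first sight it can do very little. The distribution of values, or occupation measure \cite{GH}, is unchanged by every volume-preserving rearrangement of the domain. For a scalar input it is a measure on the line, whatever the dimension of the domain. Recovery from unordered samples at unknown uniformly distributed locations is known to be impossible in general, even for bandlimited signals \cite{Kumar}, and a Brownian path remains random when its occupation measure is given \cite{WY}. The closest positive results that we know recover the range and endpoint of the angular part of a Brownian motion in dimension at least three \cite{PPPY}, or a finite-dimensional vector from shuffled measurements with a known design \cite{UHV}.

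We show that, for a standard family of random inputs, only the symmetries of the domain are lost. Let $u$ be a Gaussian field with covariance $(\kappa^2-\Delta)^{-\nu-n/2}$ and $d\geq1$ independent channels, observed on a compact $n$-dimensional domain $D$. Our main result, Theorem~\ref{thm:main}, states that \emph{if $\nu>2n$, the occupation measure of a single realization almost surely determines both $D$ and $u$ up to isometry}. To our knowledge this is new already for scalar functions on an interval.

We then determine what transformers without positional encoding can approximate on these inputs. If the point where the output is wanted is supplied as a query, invariance under the isometries of $D$ is the only restriction on the operator (Theorem~\ref{thm:query}). If no position of any kind is supplied, universality for equivariant operators holds exactly when $d\geq n+1$ (Theorem~\ref{thm:threshold}). Some smoothness is necessary: for $n=d=1$ reconstruction fails at $\nu=1/2$ and $\nu=3/2$ (Theorem~\ref{thm:rough}), which are the only half-integer values not covered by the main result.

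The proof uses the fact that $u$ has finite smoothness. Away from critical values, the Fourier transform $\int e^{i\lambda u}dx$ of the occupation measure would decay rapidly if $u$ were smooth. It does not, because near each point $x$ the oscillation $e^{i\lambda u}$ resonates with the component of $u$ of frequency $\lambda\nabla u(x)$. The mean square of the resulting signal reveals the joint distribution of $u$ and $|\nabla u|$. That distribution is again slightly rough, and its roughness reveals a further derivative. After $n+1$ steps we have enough quantities to embed $D$, outside a negligible set, and to read off its metric.

Several ingredients have precedents. Averaging a squared amplitude over a band of frequencies, in order to learn from one realization of a random field, is the method of \cite{LPS,CHL} in inverse scattering. There the phases are known and one recovers the covariance, whereas here the phases are built from the unknown field and we recover the realization. The fact that fine-scale statistics determine a deformation of the domain appears in \cite{AC}, for known sampling locations. Our splitting into low and high frequencies is in the spirit of \cite{Bony}, and embedding by iterated derivatives along a flow is an idea of \cite{Aeyels,Takens}.

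Section~\ref{sec:pre} introduces the fields and the models. Section~\ref{sec:rec} proves the reconstruction theorem. Section~\ref{sec:transformer} contains the approximation theorems and their converses, and Section~\ref{sec:fp} lists open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
Let $M$ be a closed connected smooth Riemannian manifold of dimension $n\geq1$. Let $D\subset M$ be a compact connected $n$-dimensional submanifold with smooth, possibly empty, boundary. Examples are spheres, tori, intervals, and smooth bounded domains of $\R^n$ placed in a large flat torus. We write $dx$ for the volume measure, $\dist$ for the intrinsic distance of $D$, and $\mathcal H^t$ for Hausdorff measure. An \emph{isometry} between two domains is a bijection that preserves the intrinsic distance, and hence the volume.

The \emph{occupation measure} of a measurable map $Z:D\to\R^m$ is
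\[
\m(Z)(E)=\vol\{x\in D: Z(x)\in E\},
\]
and $\bar\m(Z)=\m(Z)/\vol(D)$ is its normalization. If $Z$ is continuous, the support of $\m(Z)$ is $Z(D)$. We call a number a \emph{regular value} of a real $C^1$ function if it is a regular value of the restrictions to both $D$ and $\partial D$. For $n=1$ this excludes the values taken on $\partial D$.

\subsection{Whittle--Mat\'ern fields}
Fix $\kappa,\nu>0$ and $d\geq1$, and put
\[
\sigma=\nu+\frac n2,\qquad A=(\kappa^2-\Delta)^{1/2}.
\]
Let $(e_j)$ be a real orthonormal basis of $L^2(M)$ with $Ae_j=\omega_je_j$. The Whittle--Mat\'ern field \cite{LRL} with $d$ channels is
\[
u=\sum_j\omega_j^{-\sigma}X_je_j,
\]
where the $X_j$ are independent standard Gaussian vectors in $\R^d$. Its Cameron--Martin space is $H^\sigma(M;\R^d)$, with norm $\|A^\sigma f\|_{L^2}$; see \cite{Bogachev} for general facts on Gaussian measures. We denote by $\gamma$ the law of $u|_D$ on $C(D;\R^d)$, and by $\Pi_N$ the projection onto the modes with $\omega_j\leq N$. The number $N$ is always a power of $2$. The following facts are standard.

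\begin{lem}\label{lem:field}
Almost surely, for every integer $r\geq0$ and every $\epsilon>0$,
\begin{equation}\label{eq:block}
\|(\Pi_{2N}-\Pi_N)u\|_{C^r}=O(N^{r-\nu+\epsilon}).
\end{equation}
In particular $u\in C^{r,\alpha}$ whenever $r+\alpha<\nu$. For $r<\nu$, the law of $u$ has full support in $C^r(M;\R^d)$. Moreover, the $r$-jets of $u$ at two distinct points have a joint density, which is bounded locally uniformly in the pair of points.
\end{lem}
\begin{proof}
The embedding $H^{r+n/2+\epsilon}\subset C^r$ gives, by duality, $\sum_{\omega_j\leq2N}|\nabla^re_j(x)|^2\lesssim N^{2r+n+2\epsilon}$. The derivatives of order $r$ of the block in \eqref{eq:block} therefore have standard deviation $O(N^{r-\nu+\epsilon})$ at each point. Hence the $W^{r,p}$ norm of the block has expectation of the same order for every $p<\infty$. Now \eqref{eq:block} follows from $\|f\|_{C^r}\lesssim\|f\|_{W^{r,p}}^{1-n/p}\|f\|_{W^{r+1,p}}^{n/p}$ with $p$ large, Markov's inequality and the Borel--Cantelli lemma.

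The span of the $e_j$ is dense in $C^r$. This gives full support, and it shows that no nonzero linear functional of the two jets has variance zero. The covariance of the jets depends continuously on the points.
\end{proof}

\subsection{Local observables}
An \emph{observable of order at most $r$} is an expression $a[w](x)=a(j^r_xw)$, where $j_x^rw$ is the $r$-jet at $x$ of $w:M\to\R^d$ and $a$ is a smooth real function on an open set of jets. Its \emph{symbol} is the principal symbol of its linearization. In local coordinates,
\[
s^r_a(\xi)=\sum_{|\beta|=r}\frac{\partial a}{\partial(\partial^\beta w)}\,\xi^\beta\in\R^d,\qquad\xi\in T^*_xM.
\]
We identify vectors and covectors by the metric, and we omit $[w]$ when the function is clear.

Writing $w^1$ for the first channel of $w$, we define
\[
U_0=w^1,\qquad U_{k+1}=\langle\nabla U_0,\nabla U_k\rangle,\qquad Z_k=(w,U_1,\ldots,U_k).
\]
Thus $U_1=|\nabla w^1|^2$, $Z_0=w$, and $U_k$ has order $k$. A \emph{phase of order $k$}, for $0\leq k\leq n$, is an observable
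\[
\psi=U_k+\sum_{i<k}\theta_iU_i,\qquad\theta_i\in\mathbb Q.
\]
Let $\mathbf e$ be the first basis vector of $\R^d$. By induction, $s^k_\psi(\xi)=\mathbf e$ for $k=0$ and $s^k_\psi(\xi)=2\langle\nabla U_0,\xi\rangle^k\mathbf e$ for $k\geq1$. On the jets with $\nabla\psi\neq0$ we define the observable $q_\psi=|s^k_\psi(\nabla\psi)|^2|\nabla\psi|^{-2\sigma}$, of order $k+1$. Explicitly,
\begin{equation}\label{eq:q}
q_\psi=U_1^{-\sigma}\quad(k=0),\qquad
q_\psi=\frac{4\big(U_{k+1}+\sum_{i<k}\theta_iU_{i+1}\big)^{2k}}{|\nabla\psi|^{2\sigma}}\quad(k\geq1).
\end{equation}
The derivatives of order $k+1$ enter $q_\psi$ only through $\nabla\psi$, and $q_\psi$ is homogeneous of degree $2k-2\sigma$ in $\nabla\psi$. The symbol of $\partial_i\psi$ is $\xi_is^k_\psi(\xi)$, so Euler's identity gives
\begin{equation}\label{eq:euler}
s^{k+1}_{q_\psi}(\nabla\psi)=(2k-2\sigma)\,q_\psi\,s^k_\psi(\nabla\psi).
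\end{equation}

\subsection{Transformers without positional encoding}
As in \cite{FdHP}, a \emph{transformer} is a finite composition of token-wise ReLU networks and residual multi-head softmax attention layers. It has no mask and no positional encoding. We take the output of each token to be scalar, since vector outputs can be treated one component at a time. On tokens $z_1,\ldots,z_\ell\in\R^m$, the output at the $j$-th token has the form
\[
W\Big(z_j,\frac1\ell\sum_{i=1}^\ell\delta_{z_i}\Big).
\]
The function $W$ is obtained by writing the sums in each attention layer as integrals, and it does not depend on $\ell$. It is continuous on $Q\times\mathcal P(Q)$ for each compact $Q\subset\R^m$, where $\mathcal P(Q)$ denotes the probability measures on $Q$ with the weak topology. We identify the transformer with $W$.

A \emph{sampling scheme} is a sequence of families $t_1,\ldots,t_\ell\in D$, with $\ell\to\infty$, whose empirical measures converge weakly to $dx/\vol(D)$. The points may depend on $\ell$. The transformer is never told the scheme, and the same transformer will be required to work for all of them.

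\section{Reconstruction from the Occupation Measure}\label{sec:rec}

In this section $\nu>2n$. The reconstruction theorem rests on three lemmas. The first computes the energy of the oscillatory integrals, the second shows that the observables $U_j$ nearly embed the domain, and the third recovers their joint distribution.

Since $\nu>2n\geq k+(n+1)/2$ for $k\leq n$, we can fix $\tau>0$, depending only on $n$ and $\nu$, such that
\begin{equation}\label{eq:tau}
\sigma\tau\leq\frac14,\qquad(1+\tau)\Big(\sigma-k+\frac12\Big)+2(k-\nu)<0\quad(0\leq k\leq n).
\end{equation}
We put $\Lambda=N^{1+\tau}$.

Let $\psi$ be a phase of order $k$, and let $a$ be an observable of order at most $k+1$ defined on the jets with $\nabla\psi\neq0$. Let $\chi$ be a smooth real function supported in a compact interval $J$. Denote by $\mathcal O$ the open set of those $w\in C^{k+1}(M;\R^d)$ for which $J$ consists of regular values of $\psi[w]$. For $w\in\mathcal O$ set
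\[
F(w,\lambda)=\int_De^{i\lambda\psi[w]}\chi(\psi[w])\,a[w]\,dx,
\]
and for functions of $\lambda$ use the norm
\[
\|f\|_\Lambda^2=\frac1\Lambda\int_\Lambda^{2\Lambda}\lambda^{2(\sigma-k-1)}|f(\lambda)|^2d\lambda.
\]

\begin{lem}\label{lem:energy}
Let $S_a=s_a^{k+1}(\nabla\psi)-a\,s_\psi^k(\nabla\psi)$. Almost surely on the event $\{u\in\mathcal O\}$,
\begin{equation}\label{eq:energy}
\lim_{N\to\infty}\|F(u,\cdot)\|_\Lambda^2=\int_D\chi(\psi)^2\,|S_a|^2\,|\nabla\psi|^{-2\sigma}dx,
\end{equation}
where the observables on the right are evaluated at $u$.
\end{lem}
\begin{proof}
Call the right-hand side $\mathcal E$. Write $u=v+h$ with $v=\Pi_Nu$, so that $v$ and $h$ are independent. In Steps 1--4 we fix a realization $u\in\mathcal O$ satisfying \eqref{eq:block}, and we take $N$ large. Constants may depend on the realization, but not on $N$ or on $\lambda\in[\Lambda,2\Lambda]$. Since $k+1<\nu$, we have
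\[
\|h\|_{C^r}\lesssim N^{r-\nu+\epsilon}\quad(r\leq k+1),\qquad\|v\|_{C^{k+1+r}}\lesssim N^r\quad(r\geq0).
\]
Call a family of functions \emph{slow} if its $C^r$ norm is $O(N^r)$ for every $r\geq0$. Smooth functions of $j^{k+1}v$ are slow. In particular $\nabla\psi[v]$ is slow.

\emph{Step 1: two integrations by parts.} Put $K_w=\{x\in D:\psi[w](x)\in J\}$. As $u\in\mathcal O$, a partition of unity gives a smooth vector field $Y$, tangent to $\partial D$, with $Y\psi[u]\geq1$ on $K_u$. For all $w$ in a $C^{k+1}$ ball around $u$ we then have $Y\psi[w]\geq1/2$ on $K_w$.

Let $I\subset J$ be an interval, and let $\eta$ be the primitive of $1_I$ with values in $[0,|I|]$. Then
\[
\tfrac12\vol\{x\in D:\psi[w]\in I\}\leq\int_DY\big(\eta(\psi[w])\big)dx=-\int_D\eta(\psi[w])\dv Y\,dx\lesssim|I|.
\]
So $\m(\psi[w])$ has a bounded density on $J$. If $b$ vanishes off $K_w$, the Cauchy--Schwarz inequality shows that the image of $b\,dx$ under $\psi[w]$ has a density of $L^2$ norm $O(\|b\|_{L^2})$. By Plancherel's theorem,
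\begin{equation}\label{eq:planch}
\int_\R\Big|\int_De^{i\lambda\psi[w]}b\,dx\Big|^2d\lambda\lesssim\|b\|^2_{L^2},
\end{equation}
uniformly for $w$ in the ball.

Next let $c$ be slow on $D$ and vanish off $K_v$. For smooth $f$,
\[
\int_De^{i\lambda\psi[v]}cf\,dx=\frac i\lambda\int_De^{i\lambda\psi[v]}\dv\Big(\frac{cf\,Y}{Y\psi[v]}\Big)dx=\int_De^{i\lambda\psi[v]}\Big(c'\frac{Yf}\lambda+\frac N\lambda c''f\Big)dx,
\]
where $c'$ and $c''$ are again slow and vanish off $K_v$. Given an integer $m\geq0$, repeat this on each term until it contains either $m$ derivatives of $f$, or enough factors $N/\lambda\leq N^{-\tau}$ for their product to be $O(\lambda^{-m})$. We obtain
\begin{equation}\label{eq:negative}
\|1_De^{i\lambda\psi[v]}c\|_{H^{-m}(M)}\lesssim\lambda^{-m}.
\end{equation}
Testing against $f=1$ shows that $\|F(v,\cdot)\|_\Lambda\to0$.

\emph{Step 2: linearization.} By Taylor's formula,
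\[
F(u,\lambda)=F(v,\lambda)+Lh(\lambda)+\int_0^1(1-t)\,\partial_t^2F(v+th,\lambda)\,dt,
\]
where $L$ is the derivative of $F$ at $v$. The second derivative has the form
\[
\sum_{j=0}^2\lambda^j\int_De^{i\lambda\psi[v+th]}b_j\,dx,\qquad|b_j|\lesssim\|h\|_{C^k}^j\|h\|_{C^{k+1}}^{2-j},
\]
with $b_j$ independent of $\lambda$ and vanishing off $K_{v+th}$. Thus $\Lambda^j|b_j|\lesssim\Lambda^2N^{2(k-\nu+\epsilon)}$. By \eqref{eq:planch}, the $\|\cdot\|_\Lambda$ norm of the remainder is
\[
O\big(\Lambda^{\sigma-k+1/2}N^{2(k-\nu+\epsilon)}\big),
\]
which tends to zero for small $\epsilon$ by \eqref{eq:tau}. It remains to prove that $\|Lh\|_\Lambda^2\to\mathcal E$.

\emph{Step 3: the operator norm.} Use a fixed atlas and a partition of unity. Then $Lf(\lambda)$ is a finite sum of terms
\begin{equation}\label{eq:terms}
\lambda^j\int_De^{i\lambda\psi[v]}\,b\cdot Pf\,dx,\qquad j\in\{0,1\},\quad j+r\leq k+1.
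\end{equation}
Here $P$ is a fixed real differential operator of order $r$ on $M$, and $b$ is a smooth function of $j^{k+1}v$ that vanishes off $K_v$. The terms with $j=1$ come from differentiating the exponential.

Consider $\mathcal L=LA^{-\sigma}(1-\Pi_N)$ as an operator from $L^2(M;\R^d)$ to the real Hilbert space with norm $\|\cdot\|_\Lambda$. The operator $PA^{-\sigma}(1-\Pi_N)$ has norm $O(N^{r-\sigma})$ on $L^2$. Hence \eqref{eq:planch} and \eqref{eq:tau} give
\begin{equation}\label{eq:op}
\|\mathcal L\|_{\rm op}\lesssim\Lambda^{-1/2}(\Lambda/N)^\sigma\leq N^{-1/4}.
\end{equation}

\emph{Step 4: the Hilbert--Schmidt norm.} By \eqref{eq:terms}, $Lf(\lambda)=\lambda^{k+1}\langle G_\lambda,f\rangle$ for the distribution
\[
G_\lambda=\sum\lambda^{-r}P^*\big(1_De^{i\lambda\psi[v]}\lambda^{j+r-k-1}b\big),
\]
where $P^*$ is the formal transpose. Setting $A_\lambda=A/\lambda$, we have
\begin{equation}\label{eq:HS}
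\|\mathcal L\|_{\rm HS}^2=\frac1\Lambda\int_\Lambda^{2\Lambda}\|A_\lambda^{-\sigma}(1-\Pi_N)G_\lambda\|_{L^2}^2\,d\lambda.
\end{equation}

Fix an integer $m\geq\sigma+1$. By \eqref{eq:negative}, $\|A_\lambda^{-m}G_\lambda\|_{L^2}\lesssim1$. Choose $0<\delta<1$ such that $|\nabla\psi[u]|\geq\delta$ on $K_u$, and let $\Phi_\delta(t)=\max(t,\delta)^{-\sigma}$. Once $N/\lambda<\delta$, the functions $t^{-\sigma}1_{t>N/\lambda}$ and $\Phi_\delta(t)$ differ by at most $\delta t^{-m}$. Therefore
\begin{equation}\label{eq:low}
\|A_\lambda^{-\sigma}(1-\Pi_N)G_\lambda-\Phi_\delta(A_\lambda)G_\lambda\|_{L^2}\leq C\delta,
\end{equation}
with $C$ independent of $\delta$.

Say that a family $f$ has \emph{profile} $c\in L^2(M)$ if $\|f-e^{i\lambda\psi[v]}c\|_{L^2}\to0$ uniformly in $\lambda$. We claim that then, for each continuous $\Phi$ on $[0,\infty)$ vanishing at infinity, $\Phi(A_\lambda)f$ has profile $\Phi(|\nabla\psi[u]|)c$. For $\Phi(t)=(1+t^2)^{-1}$ and smooth $c$ this follows from
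\[
(1+A_\lambda^2)\Big(\frac{e^{i\lambda\psi[v]}c}{1+|\nabla\psi[v]|^2}\Big)=e^{i\lambda\psi[v]}\big(c+O(N/\lambda)\big),
\]
which holds because $\nabla\psi[v]$ is slow. The claim extends to all $c$ by density, to powers of $(1+t^2)^{-1}$ by iteration, and to all $\Phi$ by the Stone--Weierstrass theorem.

For $P=\sum_{|\beta|\leq r}p_\beta\partial^\beta$ write $\hat P(\xi)=\sum_{|\beta|=r}p_\beta\xi^\beta$. If $c$ is smooth, $\lambda^{-r}P^*(e^{i\lambda\psi[v]}c)$ has profile $\hat P(-i\nabla\psi[u])c$. The operators
\[
\lambda^{-r}\Phi_\delta(A_\lambda)P^*=\big(\Phi_\delta(A_\lambda)A_\lambda^r\big)\big(A^{-r}P^*\big)
\]
are uniformly bounded on $L^2$, because $r\leq\sigma$. By density, they send a family with any profile $c$ to a family with profile $\Phi_\delta(|\nabla\psi[u]|)\hat P(-i\nabla\psi[u])c$.

Apply this to each term of $G_\lambda$. The coefficients $b$ converge uniformly to their values at $u$, and only the terms with $j+r=k+1$ survive. Thus $\Phi_\delta(A_\lambda)G_\lambda$ has profile
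\[
1_D\frac{\chi(\psi)}{|\nabla\psi|^\sigma}\Big(i(-i)^ka\,s^k_\psi(\nabla\psi)+(-i)^{k+1}s_a^{k+1}(\nabla\psi)\Big)=(-i)^{k+1}1_D\frac{\chi(\psi)S_a}{|\nabla\psi|^\sigma},
\]
whose squared norm is $\mathcal E$. Combining this with \eqref{eq:HS} and \eqref{eq:low}, and letting $\delta\to0$, gives $\|\mathcal L\|^2_{\rm HS}\to\mathcal E$.

\emph{Step 5: concentration.} The operator $\mathcal L$ is defined whenever $v\in\mathcal O$, and it depends only on $v$. Given $v$, the vector $Lh$ is centered Gaussian with covariance $\mathcal L\mathcal L^*$. Its squared norm has conditional mean $\|\mathcal L\|_{\rm HS}^2$ and conditional variance at most $2\|\mathcal L\|_{\rm op}^2\|\mathcal L\|_{\rm HS}^2$.

Let $E_N$ be the event that $v\in\mathcal O$ and that this bound on the variance is at most $N^{-1/3}$. It depends only on $v$, so Chebyshev's inequality gives
\[
\mathbb P\Big(E_N\cap\big\{\big|\|Lh\|_\Lambda^2-\|\mathcal L\|^2_{\rm HS}\big|>N^{-1/9}\big\}\Big)\leq N^{-1/9}.
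\]
These probabilities are summable over powers of $2$. By \eqref{eq:op} and Step 4, almost surely on $\{u\in\mathcal O\}$ the event $E_N$ holds for all large $N$. The Borel--Cantelli lemma now gives $\|Lh\|_\Lambda^2\to\mathcal E$.
\end{proof}

We turn to the geometry of the maps
\[
V=(U_0,\ldots,U_n)[u],\qquad U=(U_0,\ldots,U_{n+1})[u],
\]
considered on $D$. Since $\nu>n+1$, the map $V$ is $C^1$ and $U$ is $\alpha$-H\"older for some $\alpha>0$. We call $x\in D$ a \emph{simple point} of a map if no other point of $D$ has the same image.

\begin{lem}\label{lem:generic}
The following statements hold almost surely.
\begin{enumerate}
\item[(a)] For every phase $\psi$, $\nabla\psi[u]\neq0$ almost everywhere.
\item[(b)] Almost every point is simple for $V$. If $d\geq n+1$, almost every point is simple for $u$.
\item[(c)] If $n=1$, then $U$ is injective.
\item[(d)] If $n\geq2$, let $B$ be the set of points that are not simple for $U$ or at which $dV$ is not injective. Then $B$ is compact and $\mathcal H^{n-1}(B)=0$.
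\end{enumerate}
\end{lem}
\begin{proof}
Put $\zeta=\nabla u^1$. We have $U_0=u^1$, $U_1=|\zeta|^2$, $dU_0(e)=\langle\zeta,e\rangle$, and
\begin{equation}\label{eq:triangular}
\begin{aligned}
U_j&=2\nabla^ju^1(\zeta,\ldots,\zeta)+\text{terms of order less than }j&&(j\geq2),\\
dU_j(e)&=2\nabla^{j+1}u^1(e,\zeta,\ldots,\zeta)+\text{terms of order at most }j&&(j\geq1).
\end{aligned}
\end{equation}
Fix a point $x$, a unit vector $e$ at $x$, and a phase $\psi$ of order $k$. Almost surely $\zeta(x)\neq0$, and $d\psi(e)$ is then a nonconstant affine function of the derivatives of order $k+1$. The jet has a density, so $d\psi(e)\neq0$ almost surely. Fubini's theorem gives (a).

For the other statements we use the covering argument behind Bulinskaya's lemma \cite{AW}. The table lists maps $\Psi=(\Psi_i)$, the dimension $m$ of the parameter space, and the sum of the H\"older exponents $\beta_i$ of the components. In it $x\neq x'$ and $|e|=1$. In the first three rows we consider only parameters with $\zeta(x)\neq0$.
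\[
\begin{array}{l|c|c}
\Psi&m&\sum\beta_i\\\hline
U(x)-U(x')&2n&n+1+\alpha\\
V(x)-V(x')&2n&n+1\\
dV_x(e)&2n-1&n+\alpha\\
\zeta(x)&n&n\\
(\zeta(x),\zeta(x'),u^1(x)-u^1(x'))&2n&2n+1\\
u(x)-u(x')&2n&d
\end{array}
\]
We claim that in each row the zero set is almost surely $\mathcal H^t$-null whenever $t\geq0$ and $t>m-\sum\beta_i$. For $t=0$ this means that it is empty.

Cover the parameter space by countably many compact coordinate cubes, and fix one of them and a number $R$. For a parameter $y$ in the cube, consider the event that $\|u\|_{C^{n+1,\alpha}}\leq R$, that $|\Psi_i(y)|\leq\epsilon_i$ for all $i$, and, in the first three rows, that $|\zeta(x)|\geq1/R$. Its probability is at most $C\prod_i\epsilon_i$. Indeed, the jets have bounded density by Lemma~\ref{lem:field}, so it suffices to bound the Lebesgue measure of the corresponding set of jets. In the last three rows $\Psi$ is a surjective linear function of the jets. In the first three, integrate over the derivatives at $x$ in decreasing order. By \eqref{eq:triangular} and the formulas preceding it, each constraint contributes a factor $C\epsilon_i$.

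Now divide the cube into subcubes of small side $\delta$, and suppose $\|u\|_{C^{n+1,\alpha}}\leq R$. If a subcube contains a zero of $\Psi$, with $|\zeta(x)|\geq2/R$ in the first three rows, then the event above occurs at its center with $\epsilon_i=C\delta^{\beta_i}$. The expected number of such subcubes is $O(\delta^{\sum\beta_i-m})$. Fatou's lemma, followed by $R\to\infty$, proves the claim.

Projecting the zero sets to the variable $x$, rows two, four and six give (b). If $U(x)=U(x')$, then $\zeta$ vanishes at both points or at neither, so rows one and five give (c). For $n\geq2$, rows one, three and four give $\mathcal H^{n-1}(B)=0$. Finally, an immersion is locally injective. A limit of non-simple points of $U$ is therefore either non-simple or a point where $dV$ is not injective, and so $B$ is closed.
\end{proof}

\begin{df}\label{def:X}
For each compact interval $J$ with distinct rational endpoints, fix a smooth $\chi_J\geq0$ that is positive exactly on the interior of $J$. Consider the countably many instances of Lemma~\ref{lem:energy} given by a phase $\psi$ of order $k$, a function $\chi_J$, and an observable
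\[
a=g(Z_k)\,q_\psi^j\pm1,
\]
where $g$ is a monomial and $j\geq0$ is an integer. By inner regularity there is a countable union of compact subsets of $C^{2n}(M;\R^d)$, of probability one, on which all these instances and all the conclusions of Lemma~\ref{lem:generic} hold. We let $\X$ be the set of restrictions to $D$ of its elements. It is a Borel subset of $C(D;\R^d)$ with $\gamma(\X)=1$.
\end{df}

The rest of the argument is deterministic. We allow a second domain $\tilde D\subset\tilde M$, with the same $n$, $d$ and $\nu$, and with its own set $\tilde\X$. The case needed for operator learning is $\tilde D=D$ and $\tilde\X=\X$.

\begin{lem}\label{lem:refine}
Let $u\in\X$, $\tilde u\in\tilde\X$ and $0\leq k\leq n$. Suppose that $Z_k$ has the same occupation measure for $u$ and for $\tilde u$. Then so does $(Z_k,q_\psi)$ for every phase $\psi$ of order $k$, and so does $Z_{k+1}$.
\end{lem}
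\begin{proof}
Write $q=q_\psi$, and note that $\psi$ is a linear function of $Z_k$. Let $J$ be a rational interval consisting of regular values of both $\psi[u]$ and $\psi[\tilde u]$, and let $\chi=\chi_J$. For both functions $q$ is bounded where $\psi\in J$. Let $\pi_j$ be the image of the measure $\chi(\psi)q^jdx$ under $Z_k$, computed for $u$, and let $\tilde\pi_j$ be the same measure for $\tilde u$.

By hypothesis $\pi_0=\tilde\pi_0$. Suppose that $\pi_j=\tilde\pi_j$, and put $a=g(Z_k)q^j$ for a monomial $g$. The integrals $F$ associated with $a\pm1$ are determined by $\pi_j$ and $\pi_0$. Hence they agree for $u$ and $\tilde u$ at every $\lambda$, and so do the limits \eqref{eq:energy}. Since $g(Z_k)$ has order at most $k$, formula \eqref{eq:euler} gives
\[
S_a=-\big(1+2j(\sigma-k)\big)\,a\,s^k_\psi(\nabla\psi),\qquad S_1=-s^k_\psi(\nabla\psi).
\]
The limit for $a+1$ minus the limit for $a-1$ therefore equals
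\[
4\big(1+2j(\sigma-k)\big)\int\chi(\psi)^2g(Z_k)\,q^{j+1}dx.
\]
The constant in front is positive. So the compactly supported measures $\chi(\psi)\pi_{j+1}$ and $\chi(\psi)\tilde\pi_{j+1}$ have the same moments, and are equal. Both $\pi_{j+1}$ and $\tilde\pi_{j+1}$ are carried by $\{\chi(\psi)>0\}$, whence $\pi_{j+1}=\tilde\pi_{j+1}$.

By induction, the two images of $\chi(\psi)dx$ under $(Z_k,q)$ have the same moments, so they coincide. Varying $J$, we find that the two occupation measures of $(Z_k,q)$ agree where $\psi$ lies in the open set of common regular values. The functions $\psi[u]$ and $\psi[\tilde u]$ are of class $C^n$, so by Sard's theorem the complement of that set is Lebesgue null. Its preimages have volume zero by Lemma~\ref{lem:generic}(a). This proves the first assertion.

For $k=0$ the second assertion follows from $U_1=q_\psi^{-1/\sigma}$. For $k\geq1$ take $\psi_t=U_k+tU_0$ with $t\in\mathbb N$. At almost every point $U_1>0$, and there \eqref{eq:q} gives, as $t\to\infty$,
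\begin{align*}
q_{\psi_t}&=\frac{4(tU_1+U_{k+1})^{2k}}{(t^2U_1+2tU_{k+1}+|\nabla U_k|^2)^\sigma}\\
&=4t^{2k-2\sigma}U_1^{2k-\sigma}\Big(1+(2k-2\sigma)\frac{U_{k+1}}{tU_1}+O(t^{-2})\Big).
\end{align*}
Consequently, almost everywhere,
\[
R_t:=\frac{tU_1}{2k-2\sigma}\Big(\tfrac14t^{2\sigma-2k}U_1^{\sigma-2k}q_{\psi_t}-1\Big)\longrightarrow U_{k+1}.
\]
For each $t$, the pair $(Z_k,R_t)$ is a function of $(Z_k,q_{\psi_t})$, so it has the same occupation measure for $u$ and $\tilde u$. We conclude by passing to the weak limit.
\end{proof}

We can now prove the reconstruction theorem.

\begin{thm}\label{thm:main}
Let $\nu>2n$ and $d\geq1$, and let $\X$ and $\tilde\X$ be the sets of probability one from Definition~\ref{def:X}. If $u\in\X$ and $\tilde u\in\tilde\X$ satisfy $\m(u)=\m(\tilde u)$, then there is an isometry $\varphi:D\to\tilde D$ such that $u=\tilde u\circ\varphi$.
\end{thm}
\begin{proof}
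We mark with a tilde the objects associated with $\tilde u$. Applying Lemma~\ref{lem:refine} for $k=0,\ldots,n$, we find that $Z_{n+1}$ has the same occupation measure for the two functions. The same is true of $(V,q_\psi)$ for each phase $\psi$ of order $n$. Taking supports gives
\begin{equation}\label{eq:images}
Z_{n+1}[u](D)=Z_{n+1}[\tilde u](\tilde D),\qquad U(D)=\tilde U(\tilde D).
\end{equation}

Suppose first that $n=1$. By Lemma~\ref{lem:generic}(c), $\varphi=\tilde U^{-1}\circ U$ is a homeomorphism, and it preserves measure because $\m(U)=\m(\tilde U)$. It maps each arc to an arc of the same length, so it is an isometry. By \eqref{eq:images}, $u=\tilde u\circ\varphi$.

Now let $n\geq2$. Remove the compact set $U(B)\cup\tilde U(\tilde B)$ from the common image, and let $O\subset D$ and $\tilde O\subset\tilde D$ be the preimages of what remains. These sets are relatively open and consist of simple points. Since $U$ and $\tilde U$ are closed maps,
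\[
\varphi=\tilde U^{-1}\circ U:O\longrightarrow\tilde O
\]
is a homeomorphism, and $u=\tilde u\circ\varphi$ on $O$ by \eqref{eq:images}. We have $V=\tilde V\circ\varphi$, and $V$ and $\tilde V$ are $C^1$ immersions on $O$ and $\tilde O$. Composing with local left inverses shows that $\varphi$ is a $C^1$ diffeomorphism.

The removed sets are small. Indeed,
\[
D\setminus O\subset B\cup\{x\notin B:V(x)\in\tilde V(\tilde B)\}.
\]
The map $\tilde V$ is Lipschitz, and $V$ is locally bi-Lipschitz off $B$. Hence $\mathcal H^{n-1}(D\setminus O)=0$, and likewise $\mathcal H^{n-1}(\tilde D\setminus\tilde O)=0$.

We next show that $\varphi$ preserves the metric. Let $\psi=U_n+\sum_{i<n}\theta_iU_i$ be a phase. The occupation measures of $(V,q_\psi)$ agree, and almost every point is simple for $\tilde V$. So for almost every $x\in O$ there is a simple point $\tilde x$ of $\tilde V$ with
\[
V(x)=\tilde V(\tilde x),\qquad q_\psi[u](x)=q_\psi[\tilde u](\tilde x).
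\]
Necessarily $\tilde x=\varphi(x)$. Fix $x$ with $U_1(x)>0$ at which this holds for all rational $\theta$. The numerator of $q_\psi$ in \eqref{eq:q} is a function of $U$, so it is the same at $x$ and at $\varphi(x)$. It vanishes only for $\theta$ in a hyperplane. Therefore
\[
|\nabla\psi[u]|^2(x)=|\nabla\psi[\tilde u]|^2(\varphi(x))
\]
for a dense set of $\theta\in\R^n$. Comparing the coefficients of these polynomials in $\theta$, the Gram matrices of $\nabla U_0,\ldots,\nabla U_n$ agree. By continuity they agree for every $x\in O$. Since $dV=d\tilde V\,d\varphi$, this says that
\[
d\tilde V\,(d\varphi\,d\varphi^*-1)\,d\tilde V^*=0.
\]
As $d\tilde V$ is injective, $d\varphi$ is orthogonal. Thus $\varphi$ and $\varphi^{-1}$ preserve lengths of paths.

Finally, the distance in $D$ between two points of $O$ is the infimum of the lengths of the paths joining them in $O$. To see this, note that $O$ is open and dense, so it suffices to treat a short geodesic segment in the interior of $D$ with endpoints in $O$. Take tubular coordinates $(t,y)$ around the segment, with $y\in\R^{n-1}$. The projection of $D\setminus O$ to the variable $y$ is Lebesgue null. Hence there are curves $y=\mathrm{const}$ arbitrarily close to the segment that lie in $O$, and their ends can be joined in $O$ to the endpoints of the segment by short paths.

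The same holds for $\tilde O$. So $\varphi$ is a distance-preserving bijection between dense subsets of $D$ and $\tilde D$. It extends to an isometry, and $u=\tilde u\circ\varphi$ by continuity.
\end{proof}

\begin{rmk}
An exceptional set is unavoidable, since composing $u$ with a volume-preserving diffeomorphism does not change $\m(u)$. The theorem says that every such rearrangement of a typical field is either an isometric copy or lies in one fixed null set. For $d=1$, an equivalent statement is that the numbers $\int_Du^j\,dx$, $j=0,1,2,\ldots$, determine $D$ and $u$ up to isometry.
\end{rmk}

\section{Universal Approximation for Transformers}\label{sec:transformer}

The property of the architecture that we need is known; see \cite{Zaheer} for the construction and \cite{FdHP} for a version with bounded embedding dimension. We include the short proof.

\begin{lem}\label{lem:sets}
Let $Q\subset\R^m$ be compact, let $C\subset Q\times\mathcal P(Q)$ be closed, and let $f:C\to[-R,R]$ be continuous. For every $\epsilon>0$ there is a transformer $W$ with one attention layer such that $|W-f|<\epsilon$ on $C$ and $|W|\leq R$ on all inputs.
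\end{lem}
\begin{proof}
By the Stone--Weierstrass theorem, $f(z,\pi)$ is uniformly close to a polynomial in $z$ and finitely many moments of $\pi$. Approximating the monomials and the polynomial by ReLU networks $\eta$ and $\rho$, we find that $f$ is uniformly close to $\rho(z,\int\eta\,d\pi)$. A token-wise network computes $(z,\eta(z),0)$. An attention head with zero query and key matrices adds $\int\eta\,d\pi$ to the last slot. A final token-wise network applies $\rho$ and truncates the result to $[-R,R]$.
\end{proof}

We first let the user specify where the output is to be evaluated. Embed $D$ in a Euclidean space. Given a sampling scheme, let $W_\ell(u)(x)$ be the output of $W$ at the last of the tokens
\[
(u(t_1),0),\ \ldots,\ (u(t_\ell),0),\ (0,x).
\]
None of the samples carries its location. We call an operator $T$ \emph{invariant} on a set of functions if $T(u\circ\varphi)=T(u)$ whenever $\varphi$ is an isometry of $D$ and both $u$ and $u\circ\varphi$ belong to the set. If $D$ has no isometry other than the identity, every operator is invariant.

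\begin{thm}\label{thm:query}
Let $\nu>2n$ and $d\geq1$.
\begin{enumerate}
\item[(i)] Let $\mathbb K\subset\X$ be compact in $C(D;\R^d)$, and let $T:\mathbb K\to C(D)$ be continuous. Then $T$ is invariant on $\mathbb K$ if and only if for every $\epsilon>0$ there is a transformer $W$ such that, for every sampling scheme,
\[
\limsup_{\ell\to\infty}\ \sup_{u\in\mathbb K}\|T(u)-W_\ell(u)\|_\infty<\epsilon.
\]
\item[(ii)] Let $\mu$ be a probability measure absolutely continuous with respect to $\gamma$, and let $1\leq p<\infty$. Let $T:C(D;\R^d)\to L^p(D)$ be Borel, with $\E_\mu\|T(u)\|_p^p<\infty$, and invariant on a Borel set of full $\mu$-measure. Then for every $\epsilon>0$ there is a transformer $W$ such that, for every sampling scheme,
\[
\limsup_{\ell\to\infty}\ \E_\mu\|T(u)-W_\ell(u)\|_p^p<\epsilon.
\]
\end{enumerate}
One attention layer suffices in both cases.
\end{thm}
\begin{proof}
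(i) All the tokens lie in a compact set $Q$. For a continuous function $\eta$ on $\R^d$, the set $\{\eta\circ u:u\in\mathbb K\}$ is compact in $C(D)$, and weak convergence of measures is uniform on compact sets of test functions. Hence the empirical measure of the tokens converges to $\bar\m(u)\otimes\delta_0$, uniformly on $\mathbb K\times D$. For every transformer it follows that
\begin{equation}\label{eq:limit}
W_\ell(u)(x)\longrightarrow W\big((0,x),\bar\m(u)\otimes\delta_0\big)
\end{equation}
uniformly on $\mathbb K\times D$. The limit is invariant, so invariance of $T$ is necessary.

Conversely, let $T$ be invariant. The map $(u,x)\mapsto((0,x),\bar\m(u)\otimes\delta_0)$ is continuous on the compact space $\mathbb K\times D$, so it is a quotient map onto its image. By Theorem~\ref{thm:main}, $T(u)(x)$ is constant on its fibers, and thus defines a continuous function on the image. Apply Lemma~\ref{lem:sets} and \eqref{eq:limit}. If $\|T(u)\|_\infty\leq R$ on $\mathbb K$, we may take $|W|\leq R$.

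(ii) Consider the maps $\Theta(y)=\sum_i\phi_i(y)f_i$ on $L^p(D)$, where the sum is finite, each $\phi_i$ is bounded and continuous, and $f_i\in C(D)$. They are dense among the $L^p(D)$-valued maps that are $p$-integrable for the law of $T(u)$. Approximating the identity by such a $\Theta$ and replacing $T$ by $\Theta\circ T$, we may assume that $T$ takes values in $C(D)$ and that $\|T(u)\|_\infty\leq R$.

By Lusin's theorem there is a compact $\mathbb K\subset\X$ on which $T$ is continuous and invariant, and whose complement has arbitrarily small $\mu$-measure. Apply (i) on $\mathbb K$ with $|W|\leq R$. The complement contributes at most $(2R)^p\vol(D)(1-\mu(\mathbb K))$ to the error.
\end{proof}

\begin{rmk}
The set $\X$ contains compact sets of probability arbitrarily close to one. On an interval $[a,b]$, which is the setting of \cite{ZB}, the only information lost is the orientation. For example, if $\mu$ is $\gamma$ conditioned on $u^1(a)<u^1(b)$, then the invariance hypothesis in (ii) holds for every operator.

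The inputs need not be Gaussian. Let $f$ be any random element of $H^\sigma(M;\R^d)$ independent of $u$, and let $\delta>0$. By the Cameron--Martin theorem, the law of $f+\delta u$ is absolutely continuous with respect to that of $\delta u$. Rescaling the inputs, we see that the theorem applies to any distribution of smooth functions after an arbitrarily small amount of noise is added.
\end{rmk}

We now remove the query as well. The transformer receives only the values $u(t_1),\ldots,u(t_\ell)$, and it must return $T(u)(t_j)$ at the $j$-th token. Denote its outputs by $W^j_\ell(u)$. Here the natural targets are the \emph{equivariant} operators, those with $T(u\circ\varphi)=T(u)\circ\varphi$ for every isometry $\varphi$ of $D$. Solution operators of equations defined by the geometry of $D$ are of this kind.

\begin{thm}\label{thm:threshold}
Let $\nu>2n$ and $1\leq p<\infty$. The following are equivalent.
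\begin{enumerate}
\item[(i)] For every equivariant Borel operator $T:C(D;\R^d)\to C(D)$ with $\E_\gamma\|T(u)\|_\infty^p<\infty$, and every $\epsilon>0$, there is a transformer $W$ such that, for every sampling scheme,
\[
\limsup_{\ell\to\infty}\ \E_\gamma\,\frac1\ell\sum_{j=1}^\ell|T(u)(t_j)-W^j_\ell(u)|^p<\epsilon.
\]
\item[(ii)] $d\geq n+1$.
\end{enumerate}
When $d\leq n$, statement (i) fails already for a linear integral operator with continuous kernel.
\end{thm}
\begin{proof}
For fixed $u$ and $W$, the average in (i) converges to
\begin{equation}\label{eq:seq}
\frac1{\vol(D)}\int_D\big|T(u)(x)-W(u(x),\bar\m(u))\big|^pdx.
\end{equation}

Let $d\geq n+1$. The pairs $(u,x)$ such that $u\in\X$ and $x$ is simple for $u$ form a Borel set $\mathcal Y$, which has full $\gamma\otimes dx$ measure by Lemma~\ref{lem:generic}(b). Suppose that $(u,x)$ and $(\tilde u,\tilde x)$ in $\mathcal Y$ satisfy $\m(u)=\m(\tilde u)$ and $u(x)=\tilde u(\tilde x)$. Theorem~\ref{thm:main} gives $u=\tilde u\circ\varphi$, and $\varphi(x)=\tilde x$ because $\tilde x$ is simple. By equivariance, $T(u)(x)=T(\tilde u)(\tilde x)$. Thus on $\mathcal Y$ the number $T(u)(x)$ depends only on $(u(x),\bar\m(u))$.

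Truncate this number to $[-R,R]$ with $R$ large. By Lusin's theorem the truncation is continuous on a compact subset of $\mathcal Y$ of nearly full measure. As in the previous proof, it is there a continuous function of $(u(x),\bar\m(u))$. Lemma~\ref{lem:sets} gives a transformer with $|W|\leq R$ for which the expectation of \eqref{eq:seq} is less than $\epsilon$. Dominated convergence yields (i).

Now let $d\leq n$, and consider the equivariant operator
\[
T(u)(x)=\int_D\dist(x,y)\,u^1(y)\,dy.
\]
By Fatou's lemma and \eqref{eq:seq}, it suffices to show that with positive probability $T(u)$ lies at positive $L^p$ distance from the functions $f\circ u$. The functions of this form with $f$ Borel make up a closed subspace of $L^p(D)$, so we must show that $T(u)$ is not one of them.

Choose distinct interior points $x,x'$ and a smooth $u_0$ that is a submersion at both, with $u_0(x)=u_0(x')$. Changing $u_0^1$ away from these points, we can arrange that $T(u_0)(x)\neq T(u_0)(x')$. There are then open neighborhoods $G,G'$ of $x,x'$ and disjoint intervals $I,I'$ with the following property. Every $u$ close to $u_0$ in $C^1$ is a submersion on $G\cup G'$, and
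\[
u(G)\cap u(G')\neq\emptyset,\qquad T(u)(G)\subset I,\qquad T(u)(G')\subset I'.
\]
If $T(u)=f\circ u$ almost everywhere, then $f\in I$ almost everywhere on $u(G)$ and $f\in I'$ almost everywhere on $u(G')$. This is impossible, because these open sets intersect. By Lemma~\ref{lem:field}, such functions $u$ have positive probability.
\end{proof}

Lastly we show that the smoothness assumption cannot be dropped. At $\nu=1/2$ the obstruction is the one familiar from Brownian motion \cite{WY}. It persists at $\nu=3/2$, although the paths are then continuously differentiable.

\begin{thm}\label{thm:rough}
Let $n=d=1$ and $\nu\in\{1/2,3/2\}$. The invariant functional
\[
\mathcal Q(u)=\int_D\int_D\dist(x,y)\,u(x)u(y)\,dx\,dy
\]
is not a function of $\m(u)$ on any set of full $\gamma$-measure. Consequently, for $n=d=1$ and $\nu\in\{1/2,3/2,5/2,\ldots\}$, reconstruction up to isometry on a set of full measure, and the conclusion of Theorem~\ref{thm:query}(ii), each hold if and only if $\nu\geq5/2$.
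\end{thm}
\begin{proof}
Here $\sigma\in\{1,2\}$, and in this proof we regard $\gamma$ as the law of $u$ on $C^{\sigma-1}(M)$. In an arc interior to $D$ choose closed intervals $I<I'$ that are short compared with the distance between them. For $z=(s,t)\in I\times I'$ put
\[
\Xi_z^1u=u(s)-u(t),\qquad\Xi_z^2u=u'(s)+u'(t).
\]
Let $\Xi_z=\Xi_z^1$ if $\sigma=1$, and $\Xi_z=(\Xi^1_z,\Xi_z^2)$ if $\sigma=2$. Let $\gamma_z$ be the Gaussian law of $u$ conditioned on $\Xi_zu=0$. Its Cameron--Martin space is $H^\sigma\cap\ker\Xi_z$.

Let $r_z$ reverse the interval $[s,t]$ and fix all other points. The map $R_zu=u\circ r_z$ is a bounded involution of $\ker\Xi_z\subset C^{\sigma-1}(M)$, and it does not change the occupation measure. It preserves $H^\sigma\cap\ker\Xi_z$ and the squared Cameron--Martin norm, which is
\[
\int(f')^2+\kappa^2f^2\qquad\text{or}\qquad\int(f'')^2+2\kappa^2(f')^2+\kappa^4f^2.
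\]
So $R_z$ preserves $\gamma_z$. The quadratic form $\mathcal Q(R_zu)-\mathcal Q(u)$ has kernel $\dist(r_zx,r_zy)-\dist(x,y)$, which is positive when $x$ and $y$ are close to $s$ and on opposite sides of it. Hence the form is nonzero on some smooth function supported away from $s$ and $t$. That function lies in the support of $\gamma_z$, so $\mathcal Q(R_zu)\neq\mathcal Q(u)$ with positive $\gamma_z$-probability.

It therefore suffices to prove that a Borel set of full $\gamma$-measure has full $\gamma_z$-measure for some $z$. Such a set then contains a pair $u$, $R_zu$ with the same occupation measure and different values of $\mathcal Q$. The key estimate is
\begin{equation}\label{eq:det}
\iint\det\Cov(\Xi_zu,\Xi_{z'}u)^{-1/2}\,dz\,dz'<\infty.
\end{equation}

The determinant is the product of $\det\Cov(\Xi_zu)$, which is bounded below, and of the successive conditional variances of the components of $\Xi_{z'}u$. If $f\in H^\sigma$ is annihilated by the functionals on which we condition, the conditional variance of a functional $\Xi$ is at least $(\Xi f)^2/\|f\|^2_{H^\sigma}$. Write $z'-z=(\delta_1,\delta_2)$ and $r=\max(|\delta_1|,|\delta_2|)$. Take for $f$ a bump of radius $r$ centered at the coordinate of $z'$ that has moved by $r$. This gives
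\[
\Var(\Xi^1_{z'}u\mid\Xi_zu)\gtrsim r^{2\sigma-1},
\]
which proves \eqref{eq:det} for $\sigma=1$. For $\sigma=2$ we use two more test functions. One is a smooth function equal to $x-s$ on $I$ and to $t-x$ on $I'$. The other is an odd bump with the same center and radius as before, with slope one at its center. They give
\[
\Var(\Xi^1_{z'}u\mid\Xi_zu)\gtrsim(\delta_1+\delta_2)^2,\qquad\Var(\Xi^2_{z'}u\mid\Xi_zu,\Xi^1_{z'}u)\gtrsim r.
\]
Taking the geometric mean of the two bounds for $\Xi^1_{z'}$, the integrand in \eqref{eq:det} is $O(r^{-5/4}|\delta_1+\delta_2|^{-1/2})$. This is locally integrable in the plane, so \eqref{eq:det} holds.

Let $\phi_\epsilon$ be the centered Gaussian density on $\R^\sigma$ with covariance $\epsilon$ times the identity. By \eqref{eq:det}, the variables $\int\phi_\epsilon(\Xi_zu)\,dz$ are bounded in $L^2(\gamma)$. Let $p_z>0$ be the density of $\Xi_zu$ at the origin. For bounded continuous $H$ we get
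\[
\Big|\int p_z\,\E_{\gamma_z}H\,dz\Big|=\lim_{\epsilon\to0}\Big|\E_\gamma\Big[H(u)\int\phi_\epsilon(\Xi_zu)\,dz\Big]\Big|\leq C\|H\|_{L^2(\gamma)}.
\]
Thus $\int p_z\gamma_z\,dz$ is absolutely continuous with respect to $\gamma$, and each $\gamma$-null set is $\gamma_z$-null for almost every $z$. This proves the first assertion.

If the conclusion of Theorem~\ref{thm:query}(ii) held for the operator sending $u$ to the constant function $\mathcal Q(u)$, then by \eqref{eq:limit} and Fatou's lemma $\mathcal Q$ would be an almost sure limit of functions of $\m(u)$. We have just excluded this. The values $\nu\geq5/2$ are covered by Theorems~\ref{thm:main} and~\ref{thm:query}.
\end{proof}

\section{Further perspectives}\label{sec:fp}

We do not claim that the condition $\nu>2n$ is optimal. The counterexamples of Theorem~\ref{thm:rough} use the locality of the Cameron--Martin norm, together with the fact that a piece of a path can be reversed. It is natural to ask whether $1/2$ and $3/2$ are the only exceptional values in dimension one, and whether there are any in higher dimensions. Infinitely smooth priors would need a different argument, because the signal that we measure comes from finite smoothness.

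Our approximation theorems are qualitative. The position information is carried by very fine features of the histogram, so we expect that many samples are needed to use it, and we make no claim that training will find it. Bounds on the number of tokens would measure how much efficiency a positional encoding buys.

Finally, Theorem~\ref{thm:threshold} concerns one transformer that works for all sampling schemes. A model built for one regular grid could exploit the spacing between sampled values to tell apart points with nearly the same value. Whether this lowers the threshold $d\geq n+1$ remains open.

\end{document}
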